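# Local Algorithms, Proofreading and the Cost of Hebbian Crosstalk

Claude

*Autonomous unpublished manuscript*

## Abstract

Hebbian updates leak between synapses, and the leak displaces or destroys the outcome of learning. Rădulescu suggested that no generic neural algorithm can undo this effect, and that special proofreading machinery may be needed. We settle a quantitative form of this question for principal component learning from $n$ inputs, allowing each synapse unlimited memory and computation. For every learning time $n^\gamma$ with $1<\gamma<2$, we find the exact limiting worst-case accuracy of the best algorithm. It equals the accuracy of the inspecific Oja equilibrium once the uniform part of the crosstalk has been subtracted. It jumps to zero when the anisotropy of the crosstalk reaches the ratio of the two leading input eigenvalues, so this error catastrophe affects all local algorithms. Complete correction is possible, but the time it requires is $n^{2+o(1)}$. One additional summation line per neuron reduces this time to $n^{1+o(1)}$.

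## 1 Introduction

In this paper, we ask whether the damage done by synaptic crosstalk belongs to particular learning rules or to the synapses that must carry them out. Can a sufficiently elaborate rule compensate for a leak whose pattern it does not know? Is there a level of crosstalk at which every rule fails? Can a small change in the machinery achieve what no change in the algorithm can?

The paper is organized as follows. In Section 1.1 we recall the inspecific Oja model and earlier work, and in Section 1.2 we define local algorithms. In Section 2 we state the main theorem and interpret it for three classes of crosstalk. In Section 3 we deduce it from a lower bound valid for all algorithms and from matching constructions, proved in Appendices 1 and 2 respectively. Section 4 discusses the biological meaning and the limits of the results.

### 1.1 The inspecific Oja model

A linear neuron following Oja's rule [1] learns the principal component of its input covariance matrix $C$. Experiments indicate that plasticity is not fully synapse specific [2]. Rădulescu, Cox and Adams [3] modeled this by passing the Hebbian term through a symmetric stochastic error matrix $E$:

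$$\dot w=ECw-(w^\top Cw)\,w. \tag{1}$$

The weights then approach the leading eigenvector of $EC$. Depending on the input, this direction may drift slowly as the error grows, or switch abruptly at an eigenvalue crossing [4, 5]. Abrupt failures also occur for several nonlinear rules [6, 7, 8]. Cox and Adams compared them with Eigen's error catastrophe [9] and proposed that the cortex proofreads its updates [7]. From the variety of outcomes in the linear model, Rădulescu [5] inferred that a generic correcting algorithm is unlikely to exist.

All these studies concern specified rules, so they cannot exclude a better rule. Bounds for arbitrary algorithms are known in bandit versions of principal component analysis and phase retrieval, where the learner sees one number per sample [10, 11]. They do not apply here, because the synapses together receive the whole vector $Ex$. As we will see, their observations contain enough information for complete correction in nearly linear time. The obstacle is that this information is spread over $n$ places.

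### 1.2 Local algorithms

The inputs $x_1,\dots,x_T$ are independent samples of $N(0,C)$ in $\mathbb R^n$. Fix $K\ge2$. The network has $k\le K$ output neurons, with an $n\times k$ weight matrix $W_t$. We call the $k$ synapses made by input $i$ *site* $i$, and let them share their information.

Before $x_t$ arrives, site $i$ chooses its row of $W_t$, with entries in $[-K/\sqrt n,K/\sqrt n]$, and a number $b_{t,i}\in[-K^2,K^2]$. It then observes

$$z_{t,i}=(Ex_t)_i,\qquad y_t=W_t^\top x_t+N(0,I_k),\qquad \beta_t=\frac1n\sum_j b_{t,j}+N(0,1), \tag{2}$$

with independent noises. In a **local algorithm**, the choices of each site are arbitrary measurable functions of its past observations and of a shared random seed. These functions may vary with the site and the time, but do not depend on $C$ or $E$.

A Hebbian update with postsynaptic factor $g$ delivers $g\,z_{t,i}$ to site $i$, so handing the site $z_{t,i}$ itself covers every such update. The *pooled signal* $\beta_t$ allows subtractive or divisive normalization [12]. The definition includes weight-dependent rules, sliding thresholds, eligibility traces, exploratory noise, and any downstream circuit that processes the outputs and feeds back. The bound on the weights says that no single synapse dominates the output noise.

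The outcome $w$ is the first column of $W_{T+1}$. If $a$ is the unit principal eigenvector of $C$, its **accuracy** is

$$\operatorname{acc}(w)=\frac{|a\cdot w|}{\max(|w|,1)}.$$

This is the usual cosine, with a penalty for weights that vanish below the noise.

We also consider one piece of extra machinery. A **proofreading line** sums the leaked signals in the way that the neuron sums its inputs. Site $i$ chooses a second weight $h_{t,i}\in[-K/\sqrt n,K/\sqrt n]$, and all sites also observe

$$y_t'=h_t\cdot z_t+N(0,1). \tag{3}$$

## 2 Classes of crosstalk and their effects on attainable accuracy

### 2.1 Input and crosstalk patterns

Let $\mathbf e=(1,\dots,1)^\top/\sqrt n$. We separate the uniform part of the crosstalk by writing

$$E=qF+(1-q)\,\mathbf e\mathbf e^\top,\qquad F\mathbf e=\mathbf e .$$

The isotropic matrices of [3, 5] are those with $F=I$, and $q$ is then their transmission quality up to $O(1/n)$. We call the condition number of $F$ the **anisotropy**.

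Let $\mathcal K_n(q,\kappa,\sigma,M)$ be the set of pairs $(C,E)$, with $C$ and $F$ symmetric positive definite, such that:

- $E$ has positive entries and anisotropy at most $\kappa$;
- $\lambda_1(C)\ge\sigma\lambda_2(C)$ and $C\succeq I/M$;
- all entries of $C-I$ and $F-I$ are at most $M/n$ in absolute value.

The last condition is the scaling of the unbiased inputs in [5], where individual errors and cross-correlations are of order $1/n$. A generic algorithm should work on the whole class, whose four parameters it may know. We therefore study

$$\alpha_n(T)=\sup_{\text{local algorithms}}\ \inf_{(C,E)\in\mathcal K_n}\ \mathbb E\,\operatorname{acc}(w).$$

Set $\alpha_*(\kappa,\sigma)=0$ for $\kappa\ge\sigma$. For $\kappa<\sigma$, set

$$\alpha_*(\kappa,\sigma)=\frac1{\sqrt{1+\tau^2}},\qquad \tau=\frac{\sigma(\kappa-1)}{\sqrt\kappa\,(\sigma-1)+\sqrt{(\sigma-\kappa)(\kappa\sigma-1)}}. \tag{4}$$

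Throughout, $n$ is a multiple of $4$.

**Theorem 2.1.** *Fix $\sigma>1$, $\kappa\ge1$, $0<q<1/(2\kappa-1)$ and $M\ge2\max(\sigma,\kappa)$. Let $(\log n)^7\le K\le n^{o(1)}$ and $T=\lceil n^\gamma\rceil$. Then*

$$\lim_{n\to\infty}\alpha_n(T)=\begin{cases}0,&0<\gamma<1,\\ \alpha_*(\kappa,\sigma),&1<\gamma<2,\\ 1,&\gamma>2.\end{cases}$$

*With a proofreading line, the limit is $1$ for every $\gamma>1$.*

The restriction on $q$ ensures that the total crosstalk $1-q$ is large enough to carry anisotropy $\kappa$ with positive entries.

The next proposition identifies $\alpha_*$, for $\kappa<\sigma$, as the worst-case cosine of the attracting direction of (1) with $E$ replaced by $F$. It also supplies the extremal examples.

**Proposition 2.2.** *(i) Let $C$ and $F$ be positive definite, with $\lambda_1(C)\ge\sigma\lambda_2(C)$ and $\operatorname{cond}(F)\le\kappa<\sigma$. Then $\lambda_1(FC)\ge(\sigma/\kappa)\lambda_2(FC)$, and the angle $\varphi$ between the leading eigendirections of $FC$ and $C$ satisfies $\cos\varphi\ge\alpha_*$.*

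*(ii) For all $\kappa\ge1$ and $\sigma>1$, there are positive definite $2\times2$ matrices $C',F'$ such that:*

- *$C'$ has eigenvalues $\sigma$ and $1$, and a unit principal eigenvector with first coordinate $\alpha_*$;*
- *$\operatorname{cond}(F')\le\kappa$ and $\lambda_2(F')\le1\le\lambda_1(F')$;*
- *the second row of $F'C'$ is $(0,1)$.*

**Proof.** (i) The matrix $FC$ is similar to $C^{1/2}FC^{1/2}$, so the min-max principle gives

$$\lambda_{\min}(F)\,\lambda_j(C)\le\lambda_j(FC)\le\lambda_{\max}(F)\,\lambda_j(C). \tag{5}$$

This proves the gap. The claim about $\varphi$ is trivial for $\kappa=1$, so let $\kappa>1$.

By Kantorovich's inequality, $u^\top Fu\ge\frac{2\sqrt\kappa}{1+\kappa}|u||Fu|$. Thus $F$ turns every vector by at most the angle $\psi$ with $\tan\psi=(\kappa-1)/(2\sqrt\kappa)$. Let $w$ be the leading eigenvector of $FC$, and put $t=\tan\varphi$. The vector $Cw$ is within angle $\arctan(t/\sigma)$ of the principal direction of $C$, and within angle $\psi$ of $w$. Hence $\varphi-\arctan(t/\sigma)\le\psi$, that is,

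$$\frac{(\sigma-1)t}{\sigma+t^2}\le\frac{\kappa-1}{2\sqrt\kappa}. \tag{6}$$

Equality holds at $t=\tau<\sqrt\sigma$ and at $t=\sigma/\tau$, and (6) excludes the interval between them. Along the segment from $I$ to $F$, the condition number stays at most $\kappa$. The leading eigenvalue therefore stays simple, and $\varphi$ varies continuously from $0$. It follows that $t\le\tau$.

(ii) For $\kappa\ge\sigma$, take $C'=\operatorname{diag}(1,\sigma)$ and $F'=C'^{-1}$. For $\kappa=1$, take $C'=\operatorname{diag}(\sigma,1)$ and $F'=I$.

Otherwise, let $C'$ have eigenvalues $\sigma,1$ and principal direction at angle $\arctan\tau$ from $u=(1,0)^\top$. By the equality case of (6), the angle between $C'u$ and $u$ is $\psi$. The matrix $\operatorname{diag}(\kappa,1)$ turns $(1,\sqrt\kappa)^\top$ by exactly $\psi$ and stretches it by $\sqrt\kappa$. Some orthogonal conjugate $F''$ of it therefore satisfies

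$$F''C'u=\sqrt\kappa\,|C'u|\,u.$$

So $F''C'$ has second row $(0,\mu)$ for some $\mu$. Since $|C'u|^2=(\sigma^2+\tau^2)/(1+\tau^2)>\sigma$ and $\det(F''C')=\kappa\sigma$, the number $\mu$ is the smaller eigenvalue. By (5), $1\le\mu\le\kappa$. Take $F'=F''/\mu$. $\square$

For learning times between linear and quadratic, the theorem distinguishes three classes.

***Isotropic crosstalk*** ($\kappa=1$). Here $\alpha_*=1$. For the inputs considered, subtracting a suitable multiple of the mean update corrects the error, however large it is.

***Subcritical anisotropy*** ($1<\kappa<\sigma$). The Oja equilibrium is displaced from the principal component, and no local algorithm improves its worst-case accuracy by any fixed amount. Memory and computation at the synapse bring no gain.

***Critical and supercritical anisotropy*** ($\kappa\ge\sigma$). As $\kappa$ increases to $\sigma$, the accuracy tends to $1/\sqrt{1+\sigma}$. At $\kappa=\sigma$ it drops to zero. From there on, every local algorithm has an instance on which it learns essentially nothing about the principal component.

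## 3 Analytical bounds in high dimensions

We now state the two results behind Theorem 2.1.

**Hiding a direction.** Let $r$ have entries $1/\sqrt n$ on the first half of the inputs and $-1/\sqrt n$ on the second half. Let $S$ be the set of sign vectors $s\in\{\pm1\}^n$ that sum to zero on each half. For $s\in S$, put $v=s/\sqrt n$. The matrix $U=[\mathbf e,r,v]$ has orthonormal columns. Given symmetric $3\times3$ matrices $C_0,E_0$, define

$$C_s=I+U(C_0-I)U^\top,\qquad E_s=q\left[I+U(E_0-I)U^\top\right]. \tag{7}$$

Let $\Delta$ be the Euclidean length of the third row of $E_0C_0-I$.

**Theorem 3.1.** *Suppose $I\preceq C_0\preceq RI$ and $R^{-1}I\preceq E_0\preceq RI$. There is a constant $A=A(R)$ such that the following holds for all $n$, $T$ and $K\ge2$. If $s$ is uniform on $S$, the outcome of any local algorithm on $(C_s,E_s)$ satisfies*

$$\mathbb E\,(v\cdot w)^2\le K^A\left(\frac{\log n}n+\frac T{n^2}+\frac{\Delta^2T}n\right).$$

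When $\Delta=0$, an eigenvalue of $E_sC_s$ merges with the multiple eigenvalue $q$. This is the kind of coincidence found at the critical errors in [5]. Near such a crossing, every local algorithm needs time of order $\min(n^2,n/\Delta^2)$ to find $v$, up to powers of $K$.

The proof compares the network with a reference process in which the common signals carry no information about the sites. It uses the Gaussian Hölder inequality of Chen, Dafnis and Paouris [13], a form of the Brascamp–Lieb inequality. It also borrows two ideas from the study of adaptive queries: forecasting averages by multiplicative weights [14], and bounding bias by information [15]. For independent samples, a quadratic number of adaptive queries is a familiar scale [16]. Here the sites are dependent, and their dependence is shaped by the weights they choose.

**Finding the principal direction.** The matching algorithms are versions of the noisy power method [17], and use one output neuron.

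**Proposition 3.2.** *Let $K\ge(\log n)^7$. Uniformly over $\mathcal K_n(q,\kappa,\sigma,M)$, and with probability tending to one:*

*(a) if $\kappa<\sigma$, a local algorithm reaches accuracy $\alpha_*-o(1)$ in time $O(n\log^{22}n)$;*

*(b) a local algorithm reaches accuracy $1-o(1)$ in time $O(n^2\log^{22}n)$;*

*(c) an algorithm with a proofreading line reaches accuracy $1-o(1)$ in time $O(n\log^{24}n)$.*

Algorithm (a) is batch Hebbian learning with subtractive and divisive normalization. Algorithm (b) is weight perturbation, whose slowness in high dimensions is well known [18]. Algorithm (c) trains the second weights by the classical delta rule, $\Delta h\propto(y-y')z$.

**Proof of Theorem 2.1.** All lower bounds on the accuracy follow from Proposition 3.2.

For the upper bound when $1<\gamma<2$, take $C',F'$ from Proposition 2.2(ii), and use (7) with

$$C_0=\operatorname{diag}(1,C'),\qquad E_0=\operatorname{diag}(1/q,F').$$

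Then $E_s=qF+(1-q)\mathbf e\mathbf e^\top$, where $F=I+[r,v](F'-I)[r,v]^\top$ has condition number at most $\kappa$. The entries of $F-I$ are bounded by $2(\kappa-1)/n$, and those of $C_s-I$ by $2(\sigma-1)/n$. The entries of $E_s$ are positive because $1-q>2q(\kappa-1)$. Hence $(C_s,E_s)\in\mathcal K_n$.

The principal component is $a=\alpha_*r\pm\sqrt{1-\alpha_*^2}\,v$, so

$$\operatorname{acc}(w)\le\alpha_*+|v\cdot w|.$$

Since $\Delta=0$, Theorem 3.1 gives $\mathbb E|v\cdot w|\to0$, uniformly over algorithms. The infimum over $\mathcal K_n$ is at most the average over $s$, so $\limsup\alpha_n(T)\le\alpha_*$.

For $\gamma<1$, use $C'=\operatorname{diag}(1,\sigma)$ and $F'=I$ instead. Then $a=v$ and $\Delta=\sigma-1$, and the bound in Theorem 3.1 again tends to zero. $\square$

## 4 Discussion

We considered all learning algorithms available to bounded synapses that know their input only through an inspecific Hebbian signal. A generic algorithm for correcting crosstalk does exist, so the suggestion in [5] fails if time is unlimited. It holds, in an exact form, at all polynomial time scales between linear and quadratic. Algorithm (b) never uses the Hebbian signal. Thus, for complete correction in the worst case, any fixed anisotropy leaves Hebbian synapses with the same time exponent as synapses that have no Hebbian signal at all.

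The inputs responsible are simple. For $\kappa\ge\sigma$, the example in the proof is

$$C_{ij}=\delta_{ij}+\frac{\sigma-1}n\,s_is_j,\qquad E_{ij}=q\delta_{ij}+\frac{(1-q)-q(1-1/\sigma)s_is_j}n .$$

This is an unbiased input with cross-correlations $\pm c$, as in [5]. It has two anticorrelated groups, and somewhat more leakage between the groups than within them.

The results also support the view that machinery can matter more than algorithms. A single line (3) saves a factor of $n^{1-o(1)}$, although it gives no synapse a crosstalk-free view of its input. It lets the neuron compare its electrical output with a sum of its plasticity signals. This differs from the thalamocortical circuit proposed in [7], and we do not claim that neurons implement it.

We made several assumptions. Theorem 2.1 is a worst-case statement, as a question about generic algorithms requires. Its hard examples are tuned to an eigenvalue crossing, and we do not claim that typical inputs are as hard. The output neurons share one error matrix, and there are $n^{o(1)}$ of them. Each site receives one presynaptic signal, linear in the input. The powers of $K$ and $\log n$ are not optimized, so the results describe scaling and give no numerical estimates for real neurons. We leave open the corresponding question for learning from higher-order correlations [6, 7].

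## Appendix 1

We prove Theorem 3.1. We write $f\lesssim g$ for $f\le K^Ag$, where $A$ depends only on $R$ and may change from line to line. Since $K\ge2$, this absorbs constants.

We condition on the seed, so that the algorithm is deterministic. Rescaling $z_t$, we take $q=1$, and we drop the subscript $s$. Since $(v\cdot w)^2\le K^2$ always, we may assume that $n$ exceeds a sufficiently large power of $K$.

We use three known facts. The first is the entropy inequality

$$\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q\exp f. \tag{8}$$

The second is that, for $\Sigma,\bar\Sigma\succeq cI$,

$$\mathrm{KL}\big(N(\mu,\Sigma)\,\|\,N(\bar\mu,\bar\Sigma)\big)\le\frac{|\mu-\bar\mu|^2}{2c}+\frac{\|\Sigma-\bar\Sigma\|_F^2}{2c^2}. \tag{9}$$

Indeed, the covariance part is at most its symmetrization, $\frac12\operatorname{tr}[\bar\Sigma^{-1}(\Sigma-\bar\Sigma)\Sigma^{-1}(\Sigma-\bar\Sigma)]$.

The third is [13, Theorem 1(i)]. If $\zeta$ is a centered Gaussian vector with unit variances and covariance $\preceq pI$, then for nonnegative measurable $f_i$,

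$$\mathbb E\prod_if_i(\zeta_i)\le\prod_i\big(\mathbb Ef_i(\zeta_i)^p\big)^{1/p}. \tag{10}$$

### Common and private signals

Let $W_{t,i}\in\mathbb R^k$ and $U_i\in\mathbb R^3$ be the $i$-th rows of $W_t$ and $U$, written as columns. Define

$$\phi_{t,i}=\big(W_{t,i}W_{t,i}^\top,\ U_iW_{t,i}^\top,\ b_{t,i}/n\big),\qquad m_t=\sum_i\phi_{t,i}.$$

Let $\mathcal M$ be the convex set of triples $m=(G,H,b)$ of this shape with $G\succeq0$ and all entries in $[-K^2,K^2]$. We regard triples as Euclidean vectors. The dimension and diameter of $\mathcal M$ are $\lesssim1$. Each $n\phi_{t,i}$ lies in $\mathcal M$, and hence so does $m_t$.

Let $L$ consist of the first two rows of $E_0C_0-I$, and let $d^\top$ be its third row. Put

$$V(m)=I_k+G+H^\top(C_0-I)H,\qquad c(m)=\begin{bmatrix}I_k\\ LH\end{bmatrix}V(m)^{-1},\qquad X_t=[W_t,\mathbf e,r].$$

On $\mathcal M$ we have $V\succeq I$, so $V$ and $c$ have norms and Lipschitz constants $\lesssim1$.

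Condition on $s$ and the past. Then $(y_t,z_t)$ is centered Gaussian, with $\operatorname{Cov}(y_t)=V(m_t)$ and

$$\operatorname{Cov}(z_t,y_t)=ECW_t=W_t+U(E_0C_0-I)U^\top W_t.$$

Given $y_t$ as well, $z_t$ therefore has mean $X_tc(m_t)y_t+\theta_tv$, where

$$\theta_t=d^\top U^\top W_tV(m_t)^{-1}y_t,\qquad \mathbb E\,\theta_t^2\lesssim\Delta^2.$$

Its conditional covariance is

$$\Sigma_t'=E(C^{-1}+W_tW_t^\top)^{-1}E=ECE-(ECW_t)V(m_t)^{-1}(ECW_t)^\top .$$

The first expression gives $R^{-2}(1+\|W_t\|^2)^{-1}I\preceq\Sigma'_t\preceq R^3I$. The rows of $U$, $W_t$ and $ECW_t$ have length $\lesssim n^{-1/2}$, so the second gives $|(\Sigma_t')_{ii}-1|\lesssim1/n$. Since $\|X_t\|\lesssim1$, we can fix a negative power $\delta$ of $K$ such that $\Sigma_t=\Sigma_t'-\delta X_tX_t^\top$ satisfies

$$K^{-A}I\preceq\Sigma_t\preceq R^3I,\qquad|(\Sigma_t)_{ii}-1|\lesssim1/n. \tag{11}$$

We now generate step $t$ as follows, with independent Gaussian noises:

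$$\begin{aligned}
y_t&=N(0,V(m_t)), &\chi_t&=c(m_t)y_t+N(0,\delta I), &o_t&=m_t+N(0,I),\\
\zeta_t&=\theta_tv+N(0,\Sigma_t), &z_t&=X_t\chi_t+\zeta_t .
\end{aligned}$$

We take $\beta_t$ to be the last coordinate of $o_t$. By the preceding computation, $(y_t,z_t,\beta_t)$ has the conditional law prescribed by (2).

Call $\omega_t=(y_t,\chi_t,o_t)$ the *common signal*, and let $P$ be the law of $(s,\omega_1,\zeta_1,\dots,\omega_T,\zeta_T)$. Given $s$ and the past, the law of $\omega_t$ depends only on $m_t$. We denote it by $\Pi_{m_t}$. By the chain rule and (9), there is $\Lambda\lesssim1$ with

$$\mathrm{KL}(\Pi_m\|\Pi_{\bar m})\le\Lambda|m-\bar m|^2\qquad(m,\bar m\in\mathcal M). \tag{12}$$

The $i$-th row of $X_t$ involves only $W_{t,i}$ and known constants. By induction on $t$, we obtain the following locality property:

> $W_{t,i}$ and $b_{t,i}$ are functions of $\omega_{<t}$ and $\zeta_{1,i},\dots,\zeta_{t-1,i}$. These functions do not involve $s$.

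Write $\xi_i=(s_i,\zeta_{1,i},\dots,\zeta_{T,i})$. For fixed $\omega_{<t}$, the vector $\phi_{t,i}$ is then a function $\phi_{t,i}(\xi_i)$ of $\xi_i$ alone. Let $\nu$ be the law of a fair sign together with $T$ independent standard Gaussians.

### Forecasting the common signal

Put $p=R^3+1$ and $\eta=2p\Lambda$. Starting from $J_{0,i}=0$, define recursively

$$Z_{t,i}=\int\exp(J_{t,i})\,d\nu,\qquad \bar m_t=\sum_i\frac1{Z_{t-1,i}}\int\phi_{t,i}\exp(J_{t-1,i})\,d\nu,$$

$$J_{t,i}(\xi)=J_{t-1,i}(\xi)+\eta\,\langle o_t-\bar m_t,\ \phi_{t,i}(\xi)\rangle .$$

The forecast $\bar m_t$ depends only on $\omega_{<t}$, and lies in $\mathcal M$ by convexity. Set

$$\Gamma=\sum_{t=1}^T\mathbb E_P|m_t-\bar m_t|^2,\qquad\Psi=\sum_i\big[J_{T,i}(\xi_i)-\log Z_{T,i}\big].$$

**Lemma 1.** $\ \mathbb E_P\Psi\ge\eta\Gamma-K^AT/n$.

**Proof.** Apply Hoeffding's lemma under the probability measure $Z_{t-1,i}^{-1}\exp(J_{t-1,i})\,\nu$, and sum over $i$. Since $\eta|\phi_{t,i}|\lesssim1/n$,

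$$\sum_i\log\frac{Z_{t,i}}{Z_{t-1,i}}\le\eta\langle o_t-\bar m_t,\bar m_t\rangle+\frac{K^A}n|o_t-\bar m_t|^2 .$$

Summing over $t$ gives

$$\Psi\ge\eta\sum_t\langle o_t-\bar m_t,\ m_t-\bar m_t\rangle-\frac{K^A}n\sum_t|o_t-\bar m_t|^2 .$$

Under $P$, the vector $o_t-m_t$ is standard Gaussian and independent of $(m_t,\bar m_t)$. The first sum therefore has expectation $\Gamma$, and each term of the second has expectation $\lesssim1$. $\square$

### The reference process

For $s\in S$, let $\tilde\Sigma_t$ be $\Sigma_t$ with its diagonal entries replaced by ones. For $s\notin S$, let $\tilde\Sigma_t=I$. This matrix is a function of $(s,\omega_{<t},\zeta_{<t})$. By (11) and our assumption on $n$,

$$K^{-A}I\preceq\tilde\Sigma_t\preceq pI,\qquad\text{and}\qquad\|\Sigma_t-\tilde\Sigma_t\|_F^2\lesssim1/n\quad\text{for }s\in S.$$

Define a law $Q$ as follows. Draw $s$ uniformly from $\{\pm1\}^n$. At step $t$, draw $\omega_t\sim\Pi_{\bar m_t}$ and $\zeta_t\sim N(0,\tilde\Sigma_t)$, independently given $s$ and the past. Let $D=\mathrm{KL}(P\|Q)$.

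We have $|S|\ge2^n/n^2$. The chain rule, with (12) for $\omega_t$ and (9) for $\zeta_t$, gives

$$D\le2\log n+\Lambda\Gamma+K^AT\left(\frac1n+\Delta^2\right). \tag{13}$$

In particular, $D$ is finite.

**Lemma 2.** *For nonnegative measurable functions $f_i$, which may depend on $\omega=(\omega_1,\dots,\omega_T)$,*

$$\mathbb E_Q\Big[\prod_if_i(\xi_i)\ \Big|\ \omega\Big]\le\prod_i\|f_i\|_{L^p(\nu)}.$$

**Proof.** The density of $Q$ is the product of $2^{-n}$, the densities $\Pi_{\bar m_t}(\omega_t)$, and the Gaussian densities of the $\zeta_t$. The factors $\Pi_{\bar m_t}(\omega_t)$ depend on $\omega$ only. Hence, given all of $\omega$, the signs remain independent and fair, and $\zeta_t$ given $(s,\zeta_{<t})$ still has law $N(0,\tilde\Sigma_t)$.

Let $f_i^{(t)}(s_i,\zeta_{1,i},\dots,\zeta_{t,i})$ be the $L^p$ norm of $f_i$ in its last $T-t$ variables, with respect to standard Gaussian measure. By (10),

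$$\mathbb E_Q\Big[\prod_if_i^{(t)}\ \Big|\ \omega,s,\zeta_{<t}\Big]\le\prod_if_i^{(t-1)} .$$

Apply this for $t=T,\dots,1$. Then average over the independent signs, using $\mathbb Ef_i^{(0)}(s_i)\le\|f_i\|_{L^p(\nu)}$. $\square$

### Closing the estimate

Apply Lemma 2 with $f_i=(\exp(J_{T,i})/Z_{T,i})^{1/p}$, which has norm one. We obtain $\mathbb E_Q\exp(\Psi/p)\le1$, so (8) gives $\mathbb E_P\Psi\le pD$. By Lemma 1 and the choice $\eta=2p\Lambda$,

$$\Lambda\Gamma\le\frac D2+\frac{K^AT}n .$$

Substituting in (13) and absorbing $D/2$ on the left, we find

$$D\le4\log n+K^AT\left(\frac1n+\Delta^2\right). \tag{14}$$

Finally, for real $u$, apply Lemma 2 with $f_i=\exp(us_iw_i/\sqrt n)$. By locality, $w_i$ does not involve $s_i$, so $\|f_i\|_{L^p(\nu)}^p\le\cosh(puK/n)$. Hence

$$\mathbb E_Q\exp(u\,v\cdot w)\le\exp\left(\frac{pK^2u^2}{2n}\right).$$

Averaging over $u\sim N(0,n/(2pK^2))$ gives $\mathbb E_Q\exp\big(n(v\cdot w)^2/(4pK^2)\big)\le\sqrt2$. By (8),

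$$\mathbb E_P(v\cdot w)^2\le\frac{4pK^2}n\,(D+1).$$

Together with (14), this proves Theorem 3.1. $\square$

## Appendix 2

We prove Proposition 3.2. Put $\ell=\log n$. Constants depend only on $q,\kappa,\sigma,M$. An event is *overwhelmingly likely* if, given the past, it fails with probability $n^{-\omega(1)}$. We may intersect polynomially many such events.

A vector is *stored* if site $i$ holds its $i$-th coordinate. It is *tame* if $|w|=O(1)$ and $\|w\|_\infty=O(\ell^6/\sqrt n)$. For large $n$, a tame stored vector can serve as weights, and $\sqrt n\,w_i$ or $nw_i^2$ can be pooled. Values outside the permitted ranges are clipped, which happens only on the exceptional events below.

A random vector $\varepsilon$ is *negligible* if, for each fixed unit vector $u$, the bound $|u\cdot\varepsilon|=O(\ell^{-7}/\sqrt n)$ is overwhelmingly likely. Taking coordinate vectors gives $\|\varepsilon\|_\infty=O(\ell^{-7}/\sqrt n)$ and $|\varepsilon|=O(\ell^{-7})$.

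The matrices $C,F,E$ and their inverses have bounded norm, with $\|E\|\le1$ and $\|C\|\le1+M$. Each of $C,F,E$, and each fixed product of them, is a scalar matrix plus a matrix $N$ with entries $O(1/n)$. Such an $N$ satisfies

$$\|Nu\|_\infty=O(|u|/\sqrt n). \tag{15}$$

In particular, these matrices preserve tameness.

We use one averaging estimate. The Marcinkiewicz–Zygmund inequality [19] says that, for $p\ge2$, the mean of $m$ independent copies of $X$ differs from $\mathbb EX$ by $O(\sqrt{p/m}\,\|X\|_p)$ in $L^p$. Suppose $\|X\|_p=O(\rho p^{3/2})$, and take $m=\lceil\rho^2n\ell^{20}\rceil$. Markov's inequality with $p=\lceil\ell\rceil$ shows that an error of at most $\ell^{-7}/\sqrt n$ is overwhelmingly likely. A *batch* consists of $\lceil n\ell^{20}\rceil$ steps with fixed weights. It suffices for Gaussians of bounded variance and for products of two of them.

### Three multiplications

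**Lemma 3.** *From a tame stored vector $w$, the following can be stored up to a negligible error:*

*(a) $FCw$, in time $O(n\ell^{20})$;*

*(b) $Cw$, in time $O(n^2\ell^{20})$;*

*(c) $Cw$, in time $O(n\ell^{22})$, using a proofreading line.*

**Proof.** (a) With weights $w$, average $y_tz_t$ over a batch. This stores a tame vector $g=ECw+\varepsilon$, with $\varepsilon$ negligible. A second batch, with $b_i=\sqrt n\,g_i$, estimates $\mathbf e\cdot g$ to within $\ell^{-7}/\sqrt n$. Since $\mathbf e^\top E=\mathbf e^\top$,

$$FCw=q^{-1}\big[ECw-(1-q)(\mathbf e\cdot ECw)\,\mathbf e\big],$$

and each site can evaluate its coordinate of this expression from the two estimates.

(b) Use the weights $w+\xi_t$, where the coordinates of $\xi_t$ are fresh independent signs divided by $\sqrt n$. The vector $\frac n2y_t^2\xi_t$ has mean $Cw$. Its projection on any unit vector has $L^p$ norm $O(\sqrt n\,p^{3/2})$. Average it, taking $\rho=\sqrt n$.

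(c) Store $g=ECw+\varepsilon$ as in (a), and use $g$ as the weights from then on. Start with $h_0=0$. In batch $j$, use $h_j$ on the proofreading line, and set

$$h_{j+1}=h_j+\eta\cdot\text{average of }(y_t-y'_t)z_t,\qquad\eta=\frac1{1+M}.$$

As long as $h_j$ is tame, this reads

$$h_{j+1}=Jh_j+\eta ECg+\eta\varepsilon_j,\qquad J=I-\eta ECE,$$

with $\varepsilon_j$ negligible. The norm of $J$ is bounded away from $1$, so $|h_j|=O(1)$ by induction. The scalar part of $J$ is $1-\eta q^2\in(0,1)$. By (15),

$$\|h_{j+1}\|_\infty\le(1-\eta q^2)\|h_j\|_\infty+O(\ell^6/\sqrt n),$$

so $h_j$ remains tame. Since $(ECE)^{-1}EC=E^{-1}$, solving the recursion gives

$$h_j=(I-J^j)\big(Cw+E^{-1}\varepsilon\big)+\eta\sum_{i<j}J^{j-1-i}\varepsilon_i .$$

At $j=\lceil\ell^2\rceil$, the term containing $J^j$ is smaller than any power of $1/n$. The other errors sum to a negligible vector, because $\sum_i\|J^i\|=O(1)$. $\square$

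### Iterating the multiplication

Let $B=FC$ in case (a), and $B=C$ in cases (b) and (c). We must check that the power iterates stay tame.

The matrix $C^{1/2}BC^{-1/2}$ is symmetric, so $B$ has an eigenbasis whose coordinate map and its inverse are bounded. The eigenvalues $\mu_1>\mu_2\ge\dots\ge\mu_n$ are positive. The ratio $\mu_1/\mu_2$ is at least $\sigma/\kappa>1$ in case (a), and at least $\sigma$ otherwise. Also, $B=I+N$ with $N$ as in (15).

Put $j_*=\lceil\ell^2\rceil$ and $\Phi_j=\big(\frac1n\sum_i\mu_i^{2j}\big)^{1/2}$. Chebyshev's sum inequality and Jensen's inequality give, for large $n$,

$$\Phi_i\Phi_j\le\Phi_{i+j},\qquad \Phi_j\ge\left(\frac{\operatorname{tr}B}n\right)^j\ge\frac12\quad(j\le j_*). \tag{16}$$

In particular, $\Phi_i\le2\Phi_j$ for $i\le j\le j_*$.

Start from $w_0\sim N(0,I/n)$. With probability $1-o(1)$, its coordinates in the standard basis and in the eigenbasis are $O(\ell/\sqrt n)$, its leading eigencoordinate is at least $1/n$ in absolute value, and

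$$\ell^{-3}\Phi_j\le|B^jw_0|\le O(\ell\,\Phi_j)\qquad(j\le j_*). \tag{17}$$

Only the lower bound in (17) needs explanation. A nonnegative Gaussian quadratic form $Y$ with mean one satisfies $\mathbb E\exp(-tY)\le(1+2t)^{-1/2}$. Taking $t=1/(2\delta^2)$ gives $\mathbb P(Y\le\delta^2)\le2\delta$. Now use $\mathbb E|B^jw_0|^2=\|B^j\|_F^2/n\ge\Phi_j^2$, with $\delta=\ell^{-3}$ and a union bound over $j$.

In round $j$, pool $nw_{j,i}^2$ for one batch, to obtain an estimate $\rho_j$ of $|w_j|$ within a factor of two. Then use Lemma 3 to store

$$w_{j+1}=(Bw_j+\varepsilon_j)/\rho_j .$$

Since $B$ and $B^{-1}$ are bounded, the norms $|w_j|$ stay in a fixed interval $[c,1/c]$ as long as the earlier iterates are tame. Put $\pi_j=\rho_0\cdots\rho_{j-1}$ and $u_j=\pi_jw_j$. Then $\pi_j$ is comparable to $|u_j|$, and

$$u_j=B^jw_0+\sum_{i<j}\pi_iB^{j-1-i}\varepsilon_i .$$

We show by induction that $w_j$ is tame and $|u_j-B^jw_0|\le\frac12|B^jw_0|$. This holds for $j=0$. Assume it for all $i<j$. Then $\pi_i=O(\ell\,\Phi_i)$ by (17). All eigencoordinates of $\varepsilon_i$ are $O(\ell^{-7}/\sqrt n)$, so $|B^m\varepsilon_i|=O(\ell^{-7}\Phi_m)$. By (16) and (17),

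$$|u_j-B^jw_0|=O(\ell^2\cdot\ell\cdot\ell^{-7}\,\Phi_j)=O(\ell^{-1})\,|B^jw_0|. \tag{18}$$

Next, each increment $u_{i+1}-u_i=Nu_i+\pi_i\varepsilon_i$ has sup norm $O(\ell\,\Phi_j/\sqrt n)$, by (15). Summing the increments and using (17) and (18),

$$\|u_j\|_\infty=O(\ell^3\Phi_j/\sqrt n)=O(\ell^6|u_j|/\sqrt n).$$

Thus $w_j$ is tame. The constants do not depend on $j$, so the induction is complete.

At $j=j_*$, the factor $(\mu_2/\mu_1)^j$ is smaller than any power of $1/n$. The angle between $B^{j_*}w_0$ and the leading eigendirection of $B$ therefore tends to zero. By (18), the same holds for $w_{j_*}$. We output $w_{j_*}/c$, which is tame and has length at least one. Its accuracy is $1-o(1)$ in cases (b) and (c), and at least $\alpha_*-o(1)$ in case (a), by Proposition 2.2(i). The running times are $j_*$ times those in Lemma 3. This proves Proposition 3.2. $\square$
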